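# Low-Rank Adversarial Perturbations and the Gaussian Isoperimetric Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian isoperimetric inequality gives the exact limit of robustness when every sample is perturbed separately, and half-spaces attain that limit. Group-structured adversarial training faces a weaker adversary, whose perturbations must form a matrix of low rank or small nuclear norm. We solve the corresponding isoperimetric problem, up to an error that vanishes as the dimension $d$ grows. For every set of Gaussian measure $\Phi(a)$, there is a subspace of dimension $r$ within which perturbations of norm at most $R$ bring at least a fraction

$$\Phi\Big(a+\min\Big\{R,\ \frac{r-(\sqrt r-R)_+^2}{\sqrt{2d}}\Big\}\Big)-o(1)$$

of all points into the set. No regularity of the set is assumed. The bound is attained by the Euclidean ball when $r\le d/2$ and by the half-space when $r\ge d/2$. Thus half of the dimensions already give the full Gaussian isoperimetric inequality, while below rank $\sqrt d$ even unbounded perturbations can be useless. We also prove that the ball is extremal under a nuclear-norm budget, and we determine the smallest low-rank adversarial risk compatible with given standard errors on Gaussian mixtures. The main tool is a dimension-free theorem: outside a bounded number of directions, Gaussian isoperimetry improves by a factor of exactly $\sqrt2$.

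## 1 Introduction

To judge a defense against adversarial examples, one needs to know how much robustness is attainable. For perturbations chosen separately for each sample, this is an isoperimetric question. A region of Gaussian measure $\Phi(a)$ lies within distance $R$ of at least a fraction $\Phi(a+R)$ of all points (Borell, 1975; Sudakov and Tsirelson, 1978). Applied to the error region of a classifier, this gives a limit that no training method can pass.

Many perturbations of interest are tied together across samples. Farnia, Aghazadeh, Zou and Tse (2021) model batch effects in biological data by perturbation matrices of low rank. Their Group-Structured Adversarial Training (GSAT) defends against such matrices through a nuclear-norm cost. In their experiments, it outperforms ordinary adversarial training under structured attacks.

These experiments leave open how much robustness the structure can buy. The classical inequality does not say, because the perturbations it produces may have full rank. Its extremal set also points the wrong way: a half-space is as easy to reach with rank one as with rank $d$.

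Which region, then, is hardest to reach with perturbations of rank $r$, and how hard is it? We answer both questions for every rank and every perturbation norm.

## 2 Contributions

The answer is governed by the quantity

$$\Gamma=\Gamma(d,r,R):=\min\Big\{R,\ \frac{r-(\sqrt r-R)_+^2}{\sqrt{2d}}\Big\},\tag{1}$$

which takes the place of $R$ in the classical inequality. Our results are the following.

- **Geometry:** Every set expands at least $\sqrt2$ times as fast as a half-space outside a bounded number of directions (Theorem 1).
- **Attack:** Every set of measure $\Phi(a)$ can be reached from a fraction $\Phi(a+\Gamma)-o(1)$ of all points within one subspace of dimension $r$ (Theorem 2).
- **Optimality:** Balls and half-spaces attain this bound, even if the subspace is chosen after seeing a group of $m\gg d$ samples. The ball is also extremal under a nuclear-norm budget (Theorem 3).
- **Learning:** We obtain the sharp relation between standard error and low-rank adversarial risk on Gaussian mixtures (Theorem 4).

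## 3 Related work

Isoperimetric limits on robustness were developed by Gilmer et al. (2018), Fawzi et al. (2018), Mahloujifar et al. (2019) and Dohmatob (2019). They hold for arbitrary classifiers, but place no joint constraint on the perturbations.

Attacks within a subspace have been analyzed under assumptions on the classifier. Fawzi et al. (2016) show that a random subspace of dimension $r$ costs a factor of order $\sqrt{d/r}$ when the decision boundary has small curvature. Moosavi-Dezfooli et al. (2018) assume shared normals or shared curved directions. Guo (2020) treats half-spaces and spheres. The closest work is by Dohmatob et al. (2022), who bound the fooling rate of a subspace under smoothness and gradient conditions, and also treat uniform data on compact regions. To our knowledge, the extremal problem over all sets had not been solved.

The factor $2$ has analogues in Gaussian analysis. The Poincaré constant halves for functions whose gradient has mean zero (Cordero-Erausquelin et al., 2004). High-dimensional balls are among the candidate optimizers in the isoperimetric problem for symmetric sets (Barchiesi and Julin, 2020; Heilman, 2021). The decomposition of Gaussian polynomials by De and Servedio (2014) also suggests the factor, although we do not use it.

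Our proofs borrow two techniques. One is the martingale proof of Bobkov's (1997) inequality by Capitaine et al. (1997) and Barthe and Maurey (2000). The other, from spectral graph theory, compares local and global correlation and projects vector-valued functions onto a Gaussian direction (Barak et al., 2011; Louis et al., 2012).

## 4 Preliminaries

### 4.1 Notation

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\varphi,\Phi$ for the one-dimensional Gaussian density and distribution function. The function $I=\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and satisfies $II''=-1$. Expectations of functions on $\mathbb R^d$ are under $\gamma$.

The Euclidean, operator and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. For a subspace $E$, we write $B_E$ for its closed unit ball, and $\Pi_E,\Pi_E^\perp$ for the projections onto $E$ and $E^\perp$. The symbol $o_P(1)$ denotes convergence to zero in probability. All measures are completed, so that sums of Borel sets are measurable.

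### 4.2 Group-structured Perturbations & Adversarial Risk

A group adversary is a set $\mathcal D$ of $m\times d$ matrices. It observes $m$ independent samples, chooses $\Delta\in\mathcal D$, and adds the row $\delta_i$ of $\Delta$ to sample $i$. We consider

$$\mathcal L(r,R)=\{\Delta:\operatorname{rank}\Delta\le r,\ \max_i|\delta_i|\le R\},\qquad \mathcal N(\kappa)=\{\Delta:\|\Delta\|_*\le\kappa\sqrt{md}\}.$$

The first is the low-rank attack used to evaluate GSAT. The second is the budget form of its nuclear-norm cost.

For $X_1,\dots,X_m\sim\gamma$, define the *reach* of a set $A$ by

$$\operatorname{Reach}(A;\mathcal D)=\mathbb E\sup_{\Delta\in\mathcal D}\frac1m\#\{i:X_i+\delta_i\in A\}.$$

For labeled samples, the *group adversarial risk* of a classifier $f$ is

$$\operatorname{Risk}(f;\mathcal D)=\mathbb E\sup_{\Delta\in\mathcal D}\frac1m\#\{i:f(X_i+\delta_i)\ne Y_i\}.$$

### 4.3 Gaussian Isoperimetry & Hypercontractivity

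We use three classical inequalities. The isoperimetric inequality states that

$$\gamma(A)=\Phi(a)\quad\Longrightarrow\quad\gamma(A+sB_{\mathbb R^d})\ge\Phi(a+s)\quad\text{for all }s\ge0.\tag{2}$$

Jointly Gaussian vectors $X,X'\sim\gamma$ are *$t$-correlated* if $\mathbb E[X'X^\top]=t\,\mathrm{Id}$. For $0\le t<1$ and $g\ge0$, hypercontractivity (Nelson, 1973) gives

$$\mathbb E[g(X)g(X')]\le\|g\|_{L^{1+t}(\gamma)}^2.\tag{3}$$

Reverse hypercontractivity (Borell, 1982) gives

$$\mathbb P(X\in C,\ X'\in C')\ge\big(\gamma(C)\gamma(C')\big)^{1/(1-t)}.\tag{4}$$

## 5 Gaussian Isoperimetry under a Rank Constraint

### 5.1 Exceptional Directions: A Factor of $\sqrt2$

A half-space expands slowly, but all of its normals point in one direction. Our first theorem shows that slow expansion is always due to a few directions. For a subspace $V$, put

$$|b|_V^2=|\Pi_Vb|^2+2|\Pi_V^\perp b|^2,\qquad K_V=\{b:|b|_V\le1\}.$$

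The ellipsoid $K_V$ is the unit ball shrunk by $\sqrt2$ in all directions orthogonal to $V$.

**Theorem 1.** *For every $\epsilon>0$ there is $N=N(\epsilon)$ with the following property. For every $d$ and every Borel set $A\subseteq\mathbb R^d$ with $\gamma(A)=\Phi(a)\ge\epsilon$, some subspace $V$ of dimension at most $N$ satisfies*

$$\gamma(A+sK_V)\ge\Phi(a+s)-\epsilon\qquad\text{for all }s\ge0.$$

*Proof.* See Appendix A.1. ∎

The constant $2$ cannot be increased. Indeed, $|X|-\sqrt d$ converges in law to $N(0,1/2)$, so centered balls give asymptotic equality.

### 5.2 Subspace Perturbations: The Exact Profile

We next realize the displacements in $sK_V$ inside one subspace. Their components in $V$ cost only $N$ dimensions. The remaining components are reproduced, up to Gaussian noise, inside a random subspace.

**Theorem 2.** *For every $\epsilon>0$ and $q\in\mathbb N$ there is $d_0$ with the following property. Let $d\ge d_0$, $1\le r\le d$ and $0\le R\le\infty$. Let $A_1,\dots,A_q\subseteq\mathbb R^d$ be Borel sets with $\gamma(A_j)=\Phi(a_j)\ge\epsilon$. Then some subspace $E$ of dimension at most $r$ satisfies*

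$$\gamma(A_j+RB_E)\ge\Phi\big(a_j+\Gamma(d,r,R)\big)-\epsilon\qquad\text{for all }j.$$

*For $R=\infty$, the set $RB_E$ means $E$.*

*Proof.* See Appendix A.2. ∎

Formula (1) has three regimes.

1. If $r\ge d/2$, then $\Gamma=R-o(1)$ for bounded $R$. The full inequality (2) holds within a subspace of half the dimension.
2. If $\sqrt d\ll r\le d/2$, then $\Gamma=(1+o(1))R\sqrt{2r/d}$ as long as $\Gamma$ stays bounded. A purely random subspace gains only about $R\sqrt{r/d}$ against a half-space. In the worst case, a bounded number of tailored directions is therefore worth as much as doubling the rank.
3. If $R\ge\sqrt r$, then $\Gamma=r/\sqrt{2d}$. The critical rank is of order $\sqrt d$, however large the perturbations are.

The freedom to rotate the subspace is essential. Apply the resilient functions of Ajtai and Linial (1993) to the signs of the coordinates. This gives sets of measure about $1/2$ that gain only $o(1)$ from any coordinate subspace of dimension $o(d/\log^2d)$. Hence Theorem 2 fails for group-sparse perturbations.

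## 6 The Limits of Group-Structured Adversarial Training

### 6.1 Extremal Regions for Rank and Nuclear Norm

The subspace in Theorem 2 does not depend on the samples, so its bound holds for every group size. For large groups, seeing the samples does not improve the worst-case value. Define

$$\Gamma_*(a,\kappa)=\sup\Big\{s\ge0:\int_0^sy^2\varphi(a+y)\,dy\le2\kappa^2\Big\}\in(0,\infty].$$

**Theorem 3.** *Fix $a\in\mathbb R$ and $\kappa>0$, and let $d\to\infty$ and $m/d\to\infty$.*

*(i) For arbitrary sequences $1\le r\le d$ and $0\le R\le\infty$,*

$$\inf_{\gamma(A)=\Phi(a)}\operatorname{Reach}\big(A;\mathcal L(r,R)\big)=\Phi\big(a+\Gamma(d,r,R)\big)+o(1).$$

*Up to $o(1)$, the infimum is attained by the centered ball if $r\le d/2$, and by a half-space if $r\ge d/2$.*

*(ii) Under the nuclear-norm budget,*

$$\inf_{\gamma(A)=\Phi(a)}\operatorname{Reach}\big(A;\mathcal N(\kappa)\big)=\Phi\big(a+\Gamma_*(a,\kappa)\big)+o(1).$$

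*Up to $o(1)$, this infimum is attained by the centered ball.*

*Proof.* See Appendix A.3. ∎

### 6.2 Standard Error and Group Adversarial Risk

Let $Y$ take $q\ge2$ values with probabilities $\pi_y$. Let $X=c_Y+Z$, where the centers $c_y$ are arbitrary and $Z\sim\gamma$ is independent of $Y$. Write $e_y=\mathbb P(f(X)\ne y\mid Y=y)$ for the standard error of $f$ on class $y$.

**Theorem 4.** *Let $d\ge d_0(\epsilon,q)$. For all $m,r,R$, every Borel classifier with $\min_ye_y\ge\epsilon$ satisfies*

$$\operatorname{Risk}\big(f;\mathcal L(r,R)\big)\ge\sum_y\pi_y\,\Phi\big(\Phi^{-1}(e_y)+\Gamma(d,r,R)\big)-\epsilon.$$

*Conversely, fix $\pi_y$ and $e_y\in(0,1)$, and let $d\to\infty$, $m/d\to\infty$ and $R<\infty$. There are centers and classifiers with these standard errors whose risk equals the sum above up to $o(1)$.*

*Proof.* See Appendix A.4. ∎

For example, in high dimension, a standard error of 1% can always be raised to about 50% with rank $3.3\sqrt d$. With rank $o(\sqrt d)$, it may be impossible to raise it by any fixed amount.

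## 7 Conclusion

We determined the asymptotic Gaussian isoperimetric profile for perturbations constrained in rank or nuclear norm, together with sets that attain it. Under the rank constraint, the profile becomes nontrivial at rank of order $\sqrt d$. The extremal set changes from the ball to the half-space at rank $d/2$.

Our error terms vanish slowly, and we do not claim that the ball is exactly optimal in a fixed dimension. The matching upper bounds assume $m/d\to\infty$. We leave the exact profile for smaller groups open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The first lemma says that a vector field with no preferred direction decorrelates at least as fast as the radial field $x/|x|$.

**Lemma 1.** *Let $0<\omega<1$. Let $u:\mathbb R^d\to\mathbb R^d$ be Borel, with $|u|\le1$ and $\mathbb E\langle u,v\rangle^2\le\omega$ for every unit vector $v$. If $X,X'$ are $t$-correlated and $0\le t<1$, then*

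$$\mathbb E\Big(\langle u(X),u(X')\rangle-t\,|u(X)|\,|u(X')|\Big)_+\le\frac{15}{\log(1/\omega)}.$$

*Proof.* Put $\lambda=\frac1{16}\log(1/\omega)$, $p=1+t$ and $\Omega=\{|u|\ge\omega^{1/8}\}$. On $\Omega$, let $\hat u=u/|u|$. For $\xi\in\mathbb R^d$, define

$$g_\xi=\mathbf 1_\Omega\exp\big(\sqrt\lambda\,\langle\xi,\hat u\rangle\big).$$

Apply (3) to $g_\xi$, average over $\xi\sim\gamma$, and use Jensen's inequality:

$$\mathbb E_\xi\mathbb E[g_\xi(X)g_\xi(X')]\le\big(\mathbb E_\xi(\mathbb Eg_\xi^p)^2\big)^{1/p}.$$

Let $X''$ be an independent copy of $X$. Evaluating the Gaussian integrals in $\xi$ and dividing by $e^{p\lambda}$ gives

$$\mathbb E\Big[\mathbf 1_{X,X'\in\Omega}\,e^{\lambda(\langle\hat u(X),\hat u(X')\rangle-t)}\Big]\le\Big(\mathbb E\Big[\mathbf 1_{X,X''\in\Omega}\,e^{p^2\lambda\langle\hat u(X),\hat u(X'')\rangle}\Big]\Big)^{1/p}.\tag{5}$$

The matrix $C=\mathbb E[uu^\top]$ has norm at most $\omega$ and trace at most $1$. Hence $\mathbb E\langle u(X),u(X'')\rangle^2=\operatorname{tr}C^2\le\omega$, and

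$$\mathbb E\big[\mathbf 1_{X,X''\in\Omega}\,|\langle\hat u(X),\hat u(X'')\rangle|\big]\le\omega^{-1/4}\omega^{1/2}=e^{-4\lambda}.$$

Since $e^{p^2\lambda y}\le1+e^{4\lambda}|y|$ for $|y|\le1$, the right side of (5) is at most $2$.

By $y_+\le e^{\lambda y}/(e\lambda)$, the event $\{X,X'\in\Omega\}$ contributes at most $2/(e\lambda)$ to the expectation in the lemma. Its complement contributes at most $\omega^{1/8}=e^{-2\lambda}\le1/(2e\lambda)$. The sum is $40/(e\log(1/\omega))$, which proves the claim. ∎

The next lemma is Bobkov's inequality with the gradient outside $V$ given half its usual weight.

**Lemma 2.** *Let $0<\ell<1/2$ and $0<\omega<1$. Let $f:\mathbb R^d\to[\ell,1-\ell]$ be $\Lambda$-Lipschitz, with $\mathbb E(\partial_vf)^2\le\omega\Lambda^2$ for every unit vector $v\perp V$. Then*

$$I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+|\Pi_V\nabla f|^2+\tfrac12|\Pi_V^\perp\nabla f|^2}+\frac{15\Lambda^2}{2I(\ell)\log(1/\omega)}.$$

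*Proof.* Let $(W_t)_{0\le t\le1}$ be a Brownian motion in $\mathbb R^d$, and let $\mathbb E_t$ denote conditioning on its past. Consider the bounded continuous martingales

$$M_t=\mathbb E_tf(W_1),\qquad P_t=\mathbb E_t|\Pi_V\nabla f(W_1)|,\qquad Q_t=\mathbb E_t|\Pi_V^\perp\nabla f(W_1)|.$$

We have $dM_t=\langle D_t,dW_t\rangle$ with $D_t=\mathbb E_t\nabla f(W_1)$, and $|\Pi_VD_t|\le P_t$.

Set $u=\Pi_V^\perp\nabla f/\Lambda$. Given $W_t$, draw two conditionally independent copies $X,X'$ of $W_1$. They are $t$-correlated, and

$$|\Pi_V^\perp D_t|^2-tQ_t^2=\Lambda^2\,\mathbb E_t\big[\langle u(X),u(X')\rangle-t|u(X)||u(X')|\big].$$

Lemma 1 therefore gives

$$\mathbb E\big(|D_t|^2-P_t^2-tQ_t^2\big)_+\le\frac{15\Lambda^2}{\log(1/\omega)}.\tag{6}$$

Now let $U_t=\big(I(M_t),\ \sqrt t\,P_t,\ tQ_t/\sqrt2\big)\in\mathbb R^3$, so that $|U_t|\ge I(\ell)$. The drift of $U_t$ is

$$\Big(\tfrac12I''(M_t)|D_t|^2,\ \frac{P_t}{2\sqrt t},\ \frac{Q_t}{\sqrt2}\Big).$$

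Its inner product with $U_t$ equals $\frac12(P_t^2+tQ_t^2-|D_t|^2)$.

In Itô's formula for $|U_t|$, the second-order term is nonnegative because the norm is convex. The stochastic integral has mean zero, since it has bounded integrands against bounded martingales. Thus

$$\mathbb E|U_1|\ge|U_0|-\frac1{2I(\ell)}\int_0^1\mathbb E\big(|D_t|^2-P_t^2-tQ_t^2\big)_+\,dt.$$

As $|U_0|=I(\mathbb Ef)$, the lemma follows from (6). ∎

We now prove the theorem. By inner regularity we may assume that $A$ is closed. We may also assume $\epsilon<1/2$. Fix a small $\ell\in(0,1/4)$ and put $\Lambda=\sqrt2/\ell$. Choose $\omega=\omega(\ell)$ so that the error term in Lemma 2 is at most $\ell$.

**Choosing the subspace.** Let $h_V(x)=\min_{z\in A}|x-z|_V$. Suppose $h_V$ is differentiable at $x$, and let $z$ be a minimizer. The function $|\cdot-z|_V^2$ lies above $h_V^2$ and touches it at $x$, so their gradients agree there. For a unit vector $v\perp V$, this gives $h_V\,\partial_vh_V=2\langle x-z,v\rangle$. Consequently, almost everywhere,

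$$h_{V\oplus\mathbb Rv}^2\le h_V^2-\langle x-z,v\rangle^2=h_V^2-\tfrac14h_V^2(\partial_vh_V)^2.$$

Start from $V=\{0\}$. While some unit vector $v\perp V$ has $\mathbb E[h_V^2(\partial_vh_V)^2]>\omega\ell^2$, add it to $V$. Each step lowers $\mathbb Eh_V^2$ by at least $\omega\ell^2/4$. By (2), the initial value is bounded in terms of $\epsilon$. The process therefore stops with $\dim V\le N(\epsilon,\ell)$, and $h=h_V$ satisfies

$$\mathbb E[h^2(\partial_vh)^2]\le\omega\ell^2\qquad\text{for all unit vectors }v\perp V.\tag{7}$$

Since $h$ is $1$-Lipschitz for $|\cdot|_V$, we also have, almost everywhere,

$$|\Pi_V\nabla h|^2+\tfrac12|\Pi_V^\perp\nabla h|^2\le1.\tag{8}$$

**Growth of the level sets.** Put $H(s)=\gamma(h\le s)=\gamma(A+sK_V)$ and $g=\Phi^{-1}\circ H$. For $s\ge\ell$, let $f$ equal $1-\ell$ on $\{h\le s\}$, equal $\ell$ on $\{h\ge s+\ell\}$, and be affine in $h$ in between.

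This function is $\Lambda$-Lipschitz. Its gradient vanishes almost everywhere outside $\{s<h<s+\ell\}$, where $h>\ell$. Hence (7) gives $\mathbb E(\partial_vf)^2\le\ell^{-4}\omega\ell^2\le\omega\Lambda^2$. Lemma 2 and (8) yield

$$I(\mathbb Ef)\le I(\ell)+(1+1/\ell)\big(H(s+\ell)-H(s)\big)+\ell.\tag{9}$$

Suppose that $H(s+\ell)\le1-\epsilon$ and $g(s+\ell)-g(s)\le\ell$. Then $|\mathbb Ef-H(s)|\le2\ell$, and

$$H(s+\ell)-H(s)\le\big(g(s+\ell)-g(s)\big)\big(I(H(s))+\ell\big).$$

The function $I$ is uniformly continuous, $I(0)=0$, and $I(H(s))\ge I(\epsilon)$. So (9) implies

$$g(s+\ell)-g(s)\ge(1-\beta)\ell,\tag{10}$$

where $\beta=\beta(\epsilon,\ell)\ge0$ tends to zero with $\ell$. Inequality (10) also holds, trivially, when the increment exceeds $\ell$.

Take any $s\ge0$. If $H(s)>1-\epsilon$, there is nothing to prove. Otherwise, sum (10) over the intervals $[j\ell,(j+1)\ell]\subseteq[\ell,s]$ to get

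$$g(s)\ge a+(1-\beta)(s-2\ell).$$

Since $g(s)-a\le2\Phi^{-1}(1-\epsilon)$, this bounds $s$ in terms of $\epsilon$ once $\beta\le1/2$. For small enough $\ell=\ell(\epsilon)$ we obtain $g(s)\ge a+s-\epsilon$, and therefore $H(s)\ge\Phi(a+s)-\epsilon$. ∎

### A.2 Proof of Theorem 2

The following lemma places a Gaussian vector with a prescribed mean inside a random subspace.

**Lemma 3.** *Fix $c<1$, and let $k\to\infty$ with $k\le d/2$. Suppose $\sigma>0$ and $|\mu|\le c\,\sigma\sqrt{dk/(d-k)}$. Then $w\sim N(\mu,\sigma^2\mathrm{Id})$ can be coupled with a uniformly random $k$-dimensional subspace $E_0$ so that $\mathbb P(w\in E_0)=1-o(1)$, uniformly in $\mu$ and $\sigma$.*

*Proof.* Write $\mu=|\mu|e$ with $|e|=1$. Draw $E_0$ and $w_0\sim N(\mu,\sigma^2\mathrm{Id})$ independently. The set

$$\{w\in E_0:\ |w|=|w_0|,\ \langle w,e\rangle=\langle w_0,e\rangle\}$$

is a sphere, possibly a single point, whenever

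$$\frac{|\langle w_0,e\rangle|}{|w_0-\langle w_0,e\rangle e|}\le\frac{|\Pi_{E_0}e|}{|\Pi_{E_0}^\perp e|}.\tag{11}$$

In that case, draw $w$ uniformly from it. Otherwise, set $w=w_0$.

The laws of $w$ and $w_0$ are both invariant under orthogonal maps fixing $e$. The two vectors have the same norm and the same component along $e$. Hence they have the same law.

By concentration of chi-squared variables, the right side of (11) is $(1+o_P(1))\sqrt{k/(d-k)}$. The left side is at most

$$(1+o_P(1))\,\frac{|\mu|/\sigma+|\xi|}{\sqrt d},\qquad\xi\sim N(0,1).$$

Since $k\to\infty$, this is at most $(c+o_P(1))\sqrt{k/(d-k)}$. ∎

**Step 1: reductions.** It suffices to show that every sequence of instances with $d\to\infty$ has a subsequence along which the error tends to zero. We may take the sets $A_j$ compact.

By decreasing $R$, we may assume $R\le\sqrt r$, which leaves $\Gamma$ unchanged. We may also assume that $\Gamma$ is bounded, because $\Phi(a_j+T)\to1$ uniformly as $T\to\infty$. If $r>d/2$, then $R$ is now bounded, and replacing $r$ by $\lfloor d/2\rfloor$ changes $\Gamma$ by $o(1)$. So we may assume

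$$r\le d/2,\qquad R\le\sqrt r,\qquad\frac{\Gamma}{\sqrt2}=R\sqrt{\frac rd}-\frac{R^2}{2\sqrt d}.\tag{12}$$

Pass to a subsequence with $\Gamma\to\Gamma_0$ and $r/d\to\alpha\in[0,1/2]$. The case $\Gamma_0=0$ is trivial. Otherwise $r\ge\Gamma\sqrt{2d}\to\infty$, and $R\sqrt{r/d}$ lies between $\Gamma/\sqrt2$ and $\sqrt2\,\Gamma$. In particular $R^2=O(\sqrt d)$. Fix $s\in(0,\Gamma_0)$.

**Step 2: noise levels.** We claim that there are $\beta\in(0,1)$ and $n\in\mathbb N$, independent of $d$, with the following property. For large $d$, there is a list of at most $n$ positive numbers such that, for every subspace $V$ and every $b\in sK_V$, some $S$ in the list satisfies

$$|\Pi_V^\perp b|+\frac{S^2}{2\sqrt d}\le(1-2\beta)\,S\sqrt{\frac r{d-r}},\qquad\Big(|b|+\frac{S^2}{2\sqrt d}\Big)^2+S^2\le(1-2\beta)R^2.\tag{13}$$

Moreover, $S\sqrt{r/d}$ is bounded away from zero on the list.

Suppose $\alpha>0$. Then $R^2\to\Gamma_0^2/(2\alpha)$. Put $S_0=|\Pi_V^\perp b|\sqrt{(1-\alpha)/\alpha}$, so that

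$$|b|^2+S_0^2=|\Pi_Vb|^2+\frac{|\Pi_V^\perp b|^2}{\alpha}\le\frac{s^2}{2\alpha}<\frac{\Gamma_0^2}{2\alpha}.$$

For a small fixed $\zeta>0$, take $S$ to be a multiple of $\zeta$ in $[S_0+\zeta,S_0+2\zeta]$. Only boundedly many values occur, and $S^2/\sqrt d\to0$. Both inequalities follow.

Suppose $\alpha=0$. Then $R\to\infty$, and we take the single value $S=(1-\zeta)R$. By (12), the left side of the first inequality is at most

$$\frac s{\sqrt2}+\frac{R^2}{2\sqrt d}=R\sqrt{\frac rd}-\frac{\Gamma-s}{\sqrt2}.$$

As $R\sqrt{r/d}$ is bounded, the first inequality holds for small $\zeta$ and $\beta$. So does the second, because $|b|+S^2/(2\sqrt d)$ is bounded.

**Step 3: smoothed targets.** Fix $\epsilon'\in(0,\epsilon/2)$ and put $\eta=\epsilon'/n$. For $\tau\in(0,1)$ and $Z\sim\gamma$, write

$$T_\tau\mathbf 1_A(z)=\mathbb P\big(\sqrt{1-\tau}\,z+\sqrt\tau Z\in A\big).$$

Let $A_j'$ be the closed set on which $T_\tau\mathbf 1_{A_j}\ge\eta$ for every $\tau=S^2/d$ with $S$ in the list.

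For one such $\tau$, the set $C=A_j\cap\{T_\tau\mathbf 1_{A_j}<\eta\}$ satisfies

$$\gamma(C)^2\le\mathbb E[\mathbf 1_C\,T_\tau\mathbf 1_C]\le\eta\,\gamma(C).$$

The first inequality holds because $T_\tau$ is positive semidefinite on $L^2(\gamma)$ and fixes constants. Hence $\gamma(C)\le\eta$, and $\gamma(A_j')\ge\gamma(A_j)-\epsilon'$.

Apply Theorem 1 to each $A_j'$ with parameter $\epsilon'$, and let $V$ be the sum of the resulting subspaces. Its dimension is bounded independently of $d$. Since $K_V$ increases with $V$, the sets

$$G_j=(A_j'+sK_V)\cap\{|x|\le\sqrt d+d^{1/4}\}$$

satisfy, for large $d$,

$$\gamma(G_j)\ge\Phi\big(\Phi^{-1}(\gamma(A_j)-\epsilon')+s\big)-2\epsilon'.\tag{14}$$

**Step 4: the subspace.** Put $\eta'=(\epsilon'\eta)^{1/(1-\sqrt{1-\beta})}$, and choose a constant $L$ with $(1-\eta')^L\le\epsilon'$. Let $E_0$ be a uniformly random subspace of dimension $k=r-\dim V-L$. Let $g_1,\dots,g_L\sim\gamma$ be independent of each other and of $E_0$. Set

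$$E=V+E_0+\operatorname{span}(g_1,\dots,g_L).$$

We show that every fixed $x\in G_j$ lies in $A_j+RB_E$ with probability at least $1-3\epsilon'$. All error terms below are uniform in $x$.

Choose $b\in sK_V$ with $z=x+b\in A_j'$. Take $S$ from Step 2, and put

$$\tau=S^2/d,\qquad\mu=\sqrt{1-\tau}\,z-x,\qquad\mu'=\mu-\Pi_Vb.$$

We have $S^2=O(\sqrt d)$ and $|z|\le(1+o(1))\sqrt d$. Hence $|\mu-b|\le S^2/(2\sqrt d)+o(1)$. For large $d$, (13) gives

$$|\mu'|\le(1-\beta)S\sqrt{r/(d-r)},\qquad|\mu|^2+S^2\le(1-\beta)R^2.\tag{15}$$

Since $k/r\to1$, Lemma 3 applies with mean $\mu'$ and $\sigma^2=(1-\beta)\tau$. It gives $Z\sim\gamma$, with $(Z,E_0)$ independent of the $g_l$, such that $w=\mu'+\sigma Z$ lies in $E_0$ with probability $1-o(1)$. On that event, $E$ contains all of the candidates

$$\delta^{(l)}=\Pi_Vb+w+\sqrt{\beta\tau}\,g_l=\mu+\sqrt\tau Z_l,\qquad Z_l=\sqrt{1-\beta}\,Z+\sqrt\beta\,g_l.$$

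Each $Z_l$ is standard Gaussian, so $|\delta^{(l)}|^2=|\mu|^2+S^2+o_P(R^2)$. By (15), all $L$ candidates have norm at most $R$ with probability $1-o(1)$.

It remains to show that one candidate lands in $A_j$. We have $x+\delta^{(l)}=\sqrt{1-\tau}\,z+\sqrt\tau Z_l$, which lies in $A_j$ with probability at least $\eta$ because $z\in A_j'$.

Let $C$ be the set of values of $Z$ for which the conditional probability of this event is below $\eta'$. The vectors $Z$ and $Z_l$ are $\sqrt{1-\beta}$-correlated. If $\gamma(C)>\epsilon'$, then (4) gives $\mathbb P(Z\in C,\ x+\delta^{(l)}\in A_j)>\eta'$, contradicting the definition of $C$. So $\gamma(C)\le\epsilon'$.

Given a value $Z\notin C$, the candidates are independent, and they all miss $A_j$ with probability at most $\epsilon'$. The total failure probability is at most $2\epsilon'+o(1)$, as claimed.

By Fubini's theorem, some realization of $E$ satisfies

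$$\sum_j\gamma\big(G_j\setminus(A_j+RB_E)\big)\le3q\epsilon'.$$

Combine this with (14), and let $\epsilon'\downarrow0$ and $s\uparrow\Gamma_0$. ∎

### A.3 Proof of Theorem 3

Put $k_0=\lceil d^{1/4}\rceil$, and let $\mathbf X$ be the matrix with rows $X_i$.

**Lemma 4.** *If $d\to\infty$ and $m/d\to\infty$, then*

$$\sup_{\dim E\ge k_0}\ \frac1m\sum_{i=1}^m\Big|\frac{|\Pi_EX_i|^2}{\dim E}-1\Big|=o_P(1).$$

*Proof.* Fix $k$. If $\dim E\ge k$, then $\Pi_E/\dim E$ is an average of matrices $\Pi_{E'}/k$ with $\dim E'=k$. By convexity, it suffices to bound the supremum over $k$-dimensional subspaces.

For one such subspace, the summands are independent and subexponential, with mean at most $\sqrt{2/k}$. Their average exceeds $\sqrt{2/k}+\zeta$ with probability at most $e^{-c(k,\zeta)m}$.

The orthonormal $k$-frames have a $\zeta$-net of size at most $(3/\zeta)^{kd}$ in the metric $\max_l|u_l-u_l'|$. Since $m/d\to\infty$, the bound holds on the whole net with probability $1-o(1)$.

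Also $\|\mathbf X\|\le2\sqrt m$ with probability $1-o(1)$. On that event, unit vectors $u,u'$ satisfy

$$\frac1m\sum_i\big|\langle u,X_i\rangle^2-\langle u',X_i\rangle^2\big|\le\frac1m|\mathbf X(u-u')|\,|\mathbf X(u+u')|\le8|u-u'|.$$

The supremum is therefore at most $\sqrt{2/k}+9\zeta$ with probability $1-o(1)$. Let $k\to\infty$ and $\zeta\to0$. ∎

Let $B$ be the centered ball of measure $\Phi(a)$, with radius $\varrho$. Put

$$s_i=\frac{(|X_i|^2-\varrho^2)_+}{\sqrt{2d}}.$$

By the central limit theorem, $\mathbb P(s_i\le y)\to\Phi(a+y)$ uniformly in $y\ge0$.

**Part (i).** The lower bound follows from Theorem 2.

A half-space has reach at most $\Phi(a+R)$. Suppose $r\ge d/2$. For $R\le d^{1/8}$ we have $\Gamma=R-o(1)$, and for larger $R$ we have $\Phi(a+\Gamma)=1-o(1)$ by monotonicity. So the half-space attains the bound.

Suppose $r\le d/2$, and put $\psi(y)=y^2-(y-R)_+^2$. Then $\Gamma=\psi(\sqrt r)/\sqrt{2d}$. The function $\psi$ is nondecreasing, and $\psi(cy)\le c^2\psi(y)$ for $c\ge1$. For any subspace $E$,

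$$\min_{\delta\in RB_E}|x+\delta|^2=|x|^2-\psi(|\Pi_Ex|).$$

The rows of any $\Delta\in\mathcal L(r,R)$ lie in a subspace $E$ of dimension $r'=\max(r,k_0)$. Fix $\zeta>0$. By Lemma 4, uniformly in $E$, all but $o_P(m)$ samples satisfy $|\Pi_EX_i|^2\le(1+\zeta)r'$. Such a sample can end in $B$ only if

$$s_i\le(1+\zeta)\frac{\psi(\sqrt{r'})}{\sqrt{2d}}\le(1+\zeta)\Big(\Gamma+\frac{k_0}{\sqrt{2d}}\Big).$$

Hence $B$ has reach at most $\Phi(a+(1+\zeta)\Gamma)+o(1)$. As $\zeta\to0$, the main term tends to $\Phi(a+\Gamma)$ uniformly in $\Gamma\ge0$.

**Part (ii), lower bound.** Fix $s<\Gamma_*$ and a small $\epsilon>0$. Apply Theorem 1 to a compact subset of $A$ of nearly the same measure. We obtain a subspace $V$ of bounded dimension $N$ such that the $|\cdot|_V$-distance $h$ to this subset satisfies

$$\gamma(h\le y)\ge\Phi(a+y)-\epsilon\qquad\text{for all }y\ge0.$$

By matching quantiles shifted by $\epsilon$, couple each $X_i$ with $\xi_i\sim N(0,1)$ so that $h(X_i)\le(\xi_i-a)_+$ with probability at least $1-\epsilon$. Take these pairs independent.

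Move $X_i$ to a nearest point of the subset if $h(X_i)\le(\xi_i-a)_+\le s$, and leave it unchanged otherwise. The expected fraction of samples ending in $A$ is at least $\Phi(a+s)-\epsilon$.

The nuclear norm is at most the square root of the rank times the Frobenius norm. Applying this to $\Delta\Pi_V$ and $\Delta\Pi_V^\perp$ gives

$$\|\Delta\|_*\le\big(\sqrt N+\sqrt{d/2}\big)\Big(\sum_i|\delta_i|_V^2\Big)^{1/2}\le\sqrt{md}\,\Big(\frac12\int_0^sy^2\varphi(a+y)\,dy+o_P(1)\Big)^{1/2}.$$

So $\Delta\in\mathcal N(\kappa)$ with probability $1-o(1)$. Let $\epsilon\downarrow0$ and $s\uparrow\Gamma_*$.

**Part (ii), upper bound.** We may assume $\Gamma_*<\infty$. Take any $\Delta\in\mathcal N(\kappa)$, and let $J$ be the set of indices with $X_i+\delta_i\in B$. All estimates below are uniform in $\Delta$.

Let $E_0$ be spanned by the top $k_0$ right singular vectors of $\Delta$, and put $\Delta'=\Delta\Pi_{E_0}^\perp$. Then

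$$\|\Delta'\|_*\le\kappa\sqrt{md},\qquad\|\Delta'\|\le\kappa\sqrt{md}/k_0.\tag{16}$$

For $i\in J$, projecting onto $E_0^\perp$ gives

$$\varrho^2\ge|X_i|^2-|\Pi_{E_0}X_i|^2+2\langle X_i,\delta_i'\rangle.$$

Put $w_i=\mathbf 1_{i\in J}\min(s_i,\Gamma_*)$ and $W=\operatorname{diag}(w_i)$. Multiply the last inequality by $w_i$ and sum:

$$\sqrt{2d}\sum_iw_i^2\le\Gamma_*\sum_i|\Pi_{E_0}X_i|^2+2\,|\langle W\mathbf X,\Delta'\rangle|.\tag{17}$$

By Lemma 4, the first term on the right is $o_P(m\sqrt d)$.

Let $E_1$ be spanned by the top $k_0$ right singular vectors of $W\mathbf X$. By von Neumann's trace inequality and (16), the inner product is at most $\kappa\sqrt{md}$ times the average of the top $k_0$ singular values of $W\mathbf X$. Cauchy–Schwarz and Lemma 4 then give

$$|\langle W\mathbf X,\Delta'\rangle|\le\kappa\sqrt{md}\,\Big(\sum_iw_i^2\frac{|\Pi_{E_1}X_i|^2}{k_0}\Big)^{1/2}\le\kappa\sqrt{md}\,\Big(\sum_iw_i^2+o_P(m)\Big)^{1/2}.$$

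Substituting into (17) yields $\frac1m\sum_iw_i^2\le2\kappa^2+o_P(1)$. Finally,

$$\Gamma_*^2\,\frac{|J|}m\le\frac1m\sum_iw_i^2+\frac1m\sum_i(\Gamma_*^2-s_i^2)_+.$$

The last average converges in probability to $\Gamma_*^2\Phi(a+\Gamma_*)-2\kappa^2$, by the definition of $\Gamma_*$. Hence $|J|/m\le\Phi(a+\Gamma_*)+o_P(1)$. ∎

### A.4 Proof of Theorem 4

Apply Theorem 2 to the sets $A_y=\{z:f(c_y+z)\ne y\}$, which have measures $e_y$. It gives one subspace $E$ for all classes. Every sample with $Z_i\in A_{Y_i}+RB_E$ can be misclassified by a perturbation in $RB_E$. The resulting matrix lies in $\mathcal L(r,R)$, which proves the lower bound.

For the converse, let $A_y$ be the centered ball of measure $e_y$ if $r\le d/2$, and a half-space of that measure otherwise. Place the centers so far apart that, with probability $1-o(1)$, the $R$-neighborhood of a sample lies in the Voronoi cell of its own center. On the cell of $c_y$, let $f$ output a wrong label on $c_y+A_y$ and the label $y$ elsewhere.

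The class errors are then $e_y+o(1)$, with an error that can be made arbitrarily small by separating the centers further. They depend continuously on the measures of the sets $A_y$. By Brouwer's theorem, an $o(1)$ adjustment of these measures makes the errors exactly $e_y$.

Apart from an expected fraction $o(1)$ of the samples, a perturbed sample is misclassified exactly when $Z_i+\delta_i\in A_{Y_i}$. The upper bound in Theorem 3(i) applies with the radius of the ball, or the offset of the half-space, depending on $Y_i$. It bounds the risk by

$$\sum_y\pi_y\,\Phi\big(\Phi^{-1}(e_y)+\Gamma\big)+o(1),$$

which matches the lower bound. ∎
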